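\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbf{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\PUB}{\mathrm{PUB}}
\newcommand{\s}{\boldsymbol{s}}
\newcommand{\bids}{\boldsymbol{b}}
\newcommand{\states}{\boldsymbol{\theta}}
\newcommand{\blambda}{\boldsymbol{\lambda}}
\newcommand{\btau}{\boldsymbol{\tau}}

\title{Auctioning with Reticent Bidders Who Commit in Advance:\\
A Tight Black-Box Reduction and the Optimal Auction}
\author{Claude}
\date{Autonomous unpublished manuscript}

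\begin{document}
\maketitle

\begin{abstract}
A \emph{strategically reticent} bidder, as introduced by Wu, Badanidiyuru and Xu, may misreport his type and may garble his data, but cannot falsify the data. We study revenue maximization in their game, where each bidder fixes his disclosure policy before his type is drawn and does not bid on what he withholds. Types are independent, supports are finite, the auctioneer has a prior over what the bidders know, and the solution concept is Bayes--Nash equilibrium.

Our main result is a black-box transformation for private values, with possibly correlated data. In any downward-closed environment, with any number of items and arbitrary valuations, every truthful mechanism designed for \emph{public} data can be converted into one that elicits both types and data, pays no subsidies, and keeps half of the revenue and half of the welfare. For revenue the factor $1/2$ is optimal, already with one bidder and one item. We also characterize the optimal revenue exactly, allowing rebates and interdependent values. For one item with ex-post truthful bidding, the optimal auction is Myerson's with each inverse hazard rate multiplied by the likelihood ratio of a worst-case garbling. Finally, for private values we give constant-factor mechanisms that need no prior over what the bidders know, for one item and for multi-slot ad auctions.
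\end{abstract}

\section{Introduction}

Optimal auction theory assumes that the seller knows the distribution of each bidder's value. In online advertising, much of this knowledge comes from the bidders themselves. An advertiser decides which user activities the platform may track, and the platform uses these data to predict conversions and to set prices. Forging the data is hard, but sharing a coarser version is easy.

Wu, Badanidiyuru and Xu \cite{WBX} capture this with \emph{strategically reticent bidders}, who can misreport a type and can garble, but not falsify, an information variable. They show that the Vickrey auction on expected values elicits both and maximizes welfare. Revenue is harder, because a seller who knows more sets sharper prices and so gives the bidder a reason to hide. Their revenue theorem concerns one item. It needs two regularity conditions, and it also needs that the uncertainty left after full disclosure never affects the allocation. They leave open optimal mechanisms under weaker assumptions, ironing for non-separable values, interdependent values, and multiple items.

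Neither of the two obvious approaches solves the problem. Treating the data as one more thing that can be misreported may lose an unbounded factor. A bidder with a single type who observes a value from a truncated equal-revenue distribution pays $1$ on average if he can lie, and his whole expected value if he cannot. Treating the data as public fails because the bidder stops supplying them.

\begin{example}[Pricing the Silent Bidder]\label{ex:intro}
There is one bidder, one item, and a uniformly random state $\theta\in\{1,2\}$. The bidder's type is high with probability $1/4$ and low otherwise. In state $1$ both types value the item at $2$. In state $2$ the high type values it at $4$ and the low type at $0$. With probability $1/2$ the bidder has data that reveal the state. Otherwise he has none, and the expected values of the two types are $3$ and $1$.

If the data were public, the auctioneer would charge $2$ in state $1$, $4$ in state $2$, and $1$ when there are no data, for revenue $5/4$. At these prices an informed bidder gains nothing, while a silent one gains $1/2$ on average. So the bidder hides his data and revenue drops to $1$. Raising the price for silence to $3$ restores disclosure and earns $9/8$, which turns out to be optimal.
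\end{example}

\subsection{Our Contributions}

We follow the timeline of \cite{WBX}: a bidder commits to a disclosure policy, and his type and data are realized afterwards. A mechanism is \emph{Incentive and Information Compatible} (IIC) if full disclosure and truthful bidding form a Bayes--Nash equilibrium of this game. Throughout, types are independent, supports are finite, and feasibility is downward closed.

Our main result is the \emph{Balanced Meta Mechanism} (Theorem~\ref{thm:main}). Suppose that values are private in the sense of \cite{WBX}, which allows correlated data. Take any Bayesian truthful and individually rational mechanism for the setting in which all data are public. We convert it into an IIC and ex-post individually rational mechanism, with nonnegative payments, that retains \emph{half of every bidder's expected payment and half of his expected value}. No regularity, monotonicity or separability is needed, and types may be multi-dimensional. The conversion solves one linear program per bidder and calls the original mechanism at most once. Every Bayesian revenue guarantee for classic bidders therefore transfers to reticent bidders at a loss of a factor $2$. No smaller factor is possible, even for one bidder and one item and even with subsidies (Proposition~\ref{prop:tight}).

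We then solve the revenue problem exactly when rebates are allowed, including for interdependent values. The optimal revenue is the value of a zero-sum game in which the auctioneer collects welfare under the true experiments but pays information rents under a worst-case garbling (Theorem~\ref{thm:dual}). For one item with ex-post truthful bidding, the optimal auction ranks bidders by the discrete form of
\[
 w-\frac{\lambda_i^*(s_i)}{\tau_i(s_i)}\cdot\frac{1-F_i^{\s}(w)}{f_i^{\s}(w)} ,
\]
ironed separately at each signal profile $\s$ (Theorem~\ref{thm:auction}). Here $F_i^{\s}$ is the distribution of bidder $i$'s value $w$ given $\s$, $\tau_i$ is the distribution of his signal, and $\lambda_i^*$ is its worst-case garbling.

These results use a prior over the bidders' experiments. For private values we remove it in two settings. For one item and arbitrary value functions, we obtain $1/3$ of the public-data revenue at every signal profile (Theorem~\ref{thm:lookahead}). For ad auctions, where a value is a type times a conversion rate, we obtain $1/2$ in general and $3/4$ for one slot (Theorem~\ref{thm:discount}). This last mechanism also meets the stronger ex-post IIC notion of \cite{WBX}, under which disclosure must remain optimal after a bidder learns his type. We do not claim that notion for the other results.

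\subsection{Discussions on Related Works}

The closest work is \cite{WBX}, whose model and meta-mechanism viewpoint we adopt. We know of no published revenue guarantee for that model with general value functions or with several items. Bergemann et al.\ \cite{BBDPXZ} let agents misreport both preferences and information, and implement the efficient outcome using an estimate of the state obtained after the allocation. Their objective is welfare. Shen, Tang and Zeng \cite{STZ} study how bidders signal when the auction format is fixed.

Our problem also belongs to mechanism design with evidence. A possibly uninformed agent, as in Example~\ref{ex:intro}, goes back to Dye \cite{Dye}. Sher and Vohra \cite{SV} and Ball and Kattwinkel \cite{BK} derive optimal selling mechanisms when evidence or tests bear on the buyer's type. Ben-Porath, Dekel and Lipman \cite{BDL} let an agent choose a distribution of evidence, and Dasgupta and Xia \cite{DX} screen an agent by how much he demonstrably knows. In our setting the evidence is independent of the type, and the feasible manipulations are the Blackwell garblings \cite{Blackwell}.

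Several of our tools have earlier sources. Representing a bidder by a surrogate with the right distribution is due to Hartline, Kleinberg and Malekian \cite{HKM} and Bei and Huang \cite{BH}, and Daskalakis and Weinberg \cite{DW} adapted it to revenue. Those reductions make a bidder truthful about everything he reports, so by the equal-revenue example they cannot preserve revenue here. Our new step is to adjust his rent to half of his surplus at suitable surrogate prices. Lemma~\ref{lem:price} is a finite form of the persuasion duality in \cite{DM,DK}. Virtual values with a weight on rents appear in Baron and Myerson \cite{BM}, where the weight is exogenous. Theorem~\ref{thm:lookahead} builds on Ronen's lookahead auction \cite{Ronen}. Randomly scaling bids down was used in \cite{BKS} to compute payments.

\section{Preliminaries on Information Revelation and Screening}

Let $\Theta$ be a finite state space with a full-support prior $g$. We identify a signal with the posterior $s\in\Delta(\Theta)$ that it induces. An \emph{experiment} is a finitely supported distribution over signals with mean $g$. We call $\lambda$ a \emph{garbling} of $\tau$ if $\sigma\sim\tau$ and $s\sim\lambda$ can be coupled so that $\E[\sigma\mid s]=s$. By Jensen's inequality,
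\begin{equation}\label{eq:jensen}
 \E_{\lambda}[R]\le \E_{\tau}[R]\qquad\text{for every convex }R:\Delta(\Theta)\to\RR .
\end{equation}
Let $\Lambda(\tau)$ be the set of garblings of $\tau$ supported inside the support of $\tau$. It is a polytope, being a projection of the polytope of couplings. The next lemma is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:price}
Let $\tau$ have support $S$ and let $U:S\to\RR_+$. There is a convex $R:\Delta(\Theta)\to\RR_+$ with $R\ge U$ on $S$ and $\E_\tau[R]=\max_{\lambda\in\Lambda(\tau)}\E_\lambda[U]$.
\end{lemma}

We also need the finite-support version of Myerson's theory. For a random value $w$ with support $0\le w^1<\dots<w^K$, define the inverse hazard rate
\[
 \eta(w^j)=(w^{j+1}-w^j)\,\frac{\Pr[w>w^j]}{\Pr[w=w^j]}\quad (j<K),\qquad \eta(w^K)=0 .
\]

\begin{lemma}[Myerson \cite{Myerson}; see \cite{Elkind} for finite supports]\label{lem:myerson}
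Consider a bidder with value $w$ per unit.
\begin{enumerate}
\item[(i)] Under any incentive compatible and individually rational rule, his expected quantity $x(w)$ is nondecreasing and his expected utility is at least $\E[x(w)\eta(w)]$. Conversely, every nondecreasing $x\ge0$ is implemented with equality by the \emph{threshold payments}. These are nonnegative and leave utility $\sum_{l<j}(w^{l+1}-w^l)x(w^l)$ to value $w^j$.
\item[(ii)] Every function $\psi(w)$ has a nondecreasing \emph{ironed} version $\bar\psi$, equal to $\psi$ if $\psi$ is nondecreasing, such that $\E[x\psi]\le\E[x\bar\psi]$ for all nondecreasing $x$. Equality holds if $x$ is a function of $\bar\psi$.
\end{enumerate}
\end{lemma}

\section{A Model of Auctioning with Reticent Bidders}

\subsection{Values and Information}

\noindent\textbf{Basic Setup.}
Each bidder $i\in[n]$ has a finite set $O_i$ of bundles, including an empty bundle $\emptyset$. The feasible allocations form a subset of $\prod_i O_i$ in which every bundle occurs. This set is \emph{downward closed}: replacing any bidder's bundle by $\emptyset$ preserves feasibility. Bidder $i$ has a type $t_i\sim h_i$ with finite support $T_i$, and a state $\theta_i$ in a finite set $\Theta_i$. The state profile $\states$ has an arbitrary distribution $g$ with full-support marginals $g_i$. Types are independent of each other and of all states and signals. The bidder's utility is his value $v_i(o_i,t_i;\states)\ge0$ minus his payment, and $\emptyset$ has value $0$.

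\medskip\noindent\textbf{Signals.}
Each bidder's signal $s_i\in\Delta(\Theta_i)$ is generated from his own state with independent noise. Under experiments $\lambda_1,\dots,\lambda_n$,
\begin{equation}\label{eq:joint}
 \Pr(\states,\s)=g(\states)\prod_i\frac{\lambda_i(s_i)\,s_i(\theta_i)}{g_i(\theta_i)} .
\end{equation}
Two facts follow. First, $\Pr(\states\mid\s)$ does not depend on the experiments. We write $v_i(o_i,t_i;\s)$ for the expected value under this posterior, and ignore profiles that are impossible under $g$. Second, the distribution of $(\states,s_{-i})$ given $s_i$ does not depend on $\lambda_i$.

Under full disclosure, bidder $i$ sends $\sigma_i\sim\tau_i$, where $\tau_i$ has support $S_i$. The auctioneer knows $\btau=(\tau_1,\dots,\tau_n)$. If she is unsure which experiment a bidder owns, as in Example~\ref{ex:intro}, then $\tau_i$ is the average under her prior.

\begin{definition}[Private Values]\label{def:private}
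Values are \emph{private} if each $v_i$ depends on $\states$ only through $\theta_i$, and $\theta_i$ is independent of $\sigma_{-i}$ given $\sigma_i$. In this case we write $v_i(o_i,t_i;s_i)=\E_{\theta_i\sim s_i}[v_i(o_i,t_i;\theta_i)]$.
\end{definition}

This is the standing ``sufficient predictor'' assumption of \cite{WBX}, stated jointly for the other bidders' signals. It holds, for example, if states are independent, or if states are correlated and each bidder observes his own. We say explicitly where we use it.

\medskip\noindent\textbf{Timing.}
The auctioneer first commits to a mechanism, which maps bids $\bids\in\prod_iT_i$ and signals $\s\in\prod_i\Delta(\Theta_i)$ to a lottery over feasible allocations and to payments. Each bidder then commits to a garbling of his experiment. Next, types and signals are realized, and bidder $i$ chooses a bid as a function of $t_i$ and the signal $s_i$ sent on his behalf. Finally the mechanism is run.

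\subsection{Remarks on the Modeling}

The order of moves is that of \cite[Section 4.1]{WBX}. It describes an advertiser who installs a tracking policy once and then bids in many auctions with changing margins. The ex-post IIC of \cite{WBX} demands more than equilibrium in this game, since it requires disclosure to be optimal at each type profile. We return to it in Section~\ref{sec:free}.

As in \cite{WBX}, a bid cannot depend on withheld data. They also take bids to be independent of the disclosed signal. We allow that dependence, so bidding must be truthful signal by signal, and our mechanisms work under either convention.

The mechanism sees only realized signals. We require it to induce disclosure from a bidder with \emph{any} experiment, not only $\tau_i$. Payments may be negative unless we say otherwise, and we call a payment to a bidder a \emph{rebate}.

\section{The Basics of Mechanism Design with Early Commitment}

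Fix a mechanism, and suppose that the bidders other than $i$ disclose $\tau_{-i}$ and bid truthfully. Let $u_i(b_i\mid t_i,s_i)$ be bidder $i$'s expected utility from bid $b_i$, given his type and signal. By \eqref{eq:joint}, it does not depend on which experiment produced $s_i$. His \emph{rent} at $s_i$ is
\[
 U_i(s_i)=\E_{t_i}\,[u_i(t_i\mid t_i,s_i)] .
\]
We say that \emph{bidding is truthful at $s_i$} if $u_i(t_i\mid t_i,s_i)\ge u_i(b_i\mid t_i,s_i)$ for all $t_i,b_i$. Bidding is \emph{ex-post truthful} if the true type remains an optimal bid given any $t_{-i}$ and $\s$.

\begin{definition}[IIC and IR]
A mechanism is \emph{IIC} if for every bidder $i$, every experiment $\tau_i'$, every garbling $\lambda_i$ of $\tau_i'$ and every bidding rule $b_i(t_i,s_i)$,
\[
 \E_{\sigma_i\sim\tau_i'}[U_i(\sigma_i)]\ \ge\ \E_{s_i\sim\lambda_i}\E_{t_i}\big[u_i(b_i(t_i,s_i)\mid t_i,s_i)\big].
\]
It is \emph{ex-post IR} if at every profile of truthful bids and signals, each bidder's expected utility is nonnegative. It is \emph{truthful} if it is both.
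\end{definition}

\begin{lemma}\label{lem:iic}
A mechanism is IIC if and only if, for every $i$, bidding is truthful at every $s_i\in\Delta(\Theta_i)$ and the rent $U_i$ is convex.
\end{lemma}

The proof is standard and appears in Appendix~\ref{app}. Our benchmark drops the convexity constraint. A \emph{public-data mechanism} is defined only for $\s\in\prod_iS_i$, is ex-post IR, and has truthful bidding at every $s_i\in S_i$. Let $\PUB$ and $\OPT$ be the optimal expected revenues, under $\btau$, of public-data mechanisms and of truthful mechanisms. Clearly $\OPT\le\PUB$.

\section{The Balanced Meta Mechanism}\label{sec:balanced}

Consider first one bidder and one item. Let $r(s)$ be his expected value at signal $s$, which is linear in $s$. A public-data mechanism $\M$ with nonnegative payments leaves him a rent $U(s)\in[0,r(s)]$, which may depend on $s$ in an arbitrary way. Run $\M$ with probability $1/2$, and give the item away with probability $(r(s)-U(s))/(2r(s))$. The rent becomes exactly $r(s)/2$, and half of the revenue survives.

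With several bidders, whatever we give to one is taken from the others. We will charge for this through shadow prices, and find the prices by duality. Throughout this section values are private.

\subsection{Surrogates with Correlated Data}

Let $Z_i=T_i\times S_i$ and $f_i(t,s)=h_i(t)\tau_i(s)$. We will run $\M$ on \emph{surrogates} $z_i\in Z_i$ in place of the actual reports. Since the data are correlated, we must restrict which surrogates a bidder may use. Say that two states in $\Theta_i$ are in the same \emph{class} if they induce the same conditional distribution of $\sigma_{-i}$. With independent states there is a single class.

\begin{lemma}\label{lem:class}
Every signal in $S_i$ is supported within one class. Suppose that each bidder $j\ne i$ uses private randomness to replace $(t_j,\sigma_j)$ by some $z_j\in Z_j$ whose signal is in the same class as $\sigma_j$, and that $z_j$ has distribution $f_j$. Then, given $(t_i,\theta_i,s_i)$, the profile $z_{-i}$ has the same distribution as $(t_j,\sigma_j)_{j\ne i}$. This distribution depends only on the class of $\theta_i$.
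\end{lemma}

\begin{proof}
By \eqref{eq:joint}, the distribution of $\sigma_{-i}$ given $(\theta_i,\sigma_i)$ equals its distribution given $\theta_i$. By Definition~\ref{def:private}, it also equals its distribution given $\sigma_i$. So all states in the support of $\sigma_i$ lie in one class, and $\Pr(\sigma_{-i}\mid\sigma_i)$ depends only on that class.

Consequently $\Pr(\sigma_1,\dots,\sigma_n)/\prod_j\tau_j(\sigma_j)$ is unchanged when any one signal is moved within its class. Given the classes of all bidders, the pairs $(t_j,\sigma_j)$ are therefore independent, each with distribution $f_j$ conditioned on its class. The same then holds for the $z_j$. So $z_{-i}$ and $(t_j,\sigma_j)_{j\neq i}$ have the same distribution given the class of $\theta_i$. Conditioning further on $(t_i,\theta_i,s_i)$ does not change the distribution of $(t_j,\sigma_j)_{j\ne i}$, and hence does not change that of $z_{-i}$.
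\end{proof}

\subsection{The Balancing Program}

Fix a public-data mechanism $\M$ and a bidder $i$, and drop the index $i$. For $z\in Z$, consider the lottery over bundles that $\M$ gives this bidder conditional on his type and signal being $z$. Let $a(z;t,\theta)\ge0$ be the value of that lottery to type $t$ in state $\theta$, and let $m(z)$ be the expected payment. We extend $a$ linearly to signals $s$ in place of $\theta$, and to vectors $y\in\RR_+^Z$ in place of $z$. By Lemma~\ref{lem:class}, a bidder with type $t$ and signal $s$ who bids $b$ in $\M$ gets utility $a((b,s);t,s)-m(b,s)$.

We may assume $m\ge0$. Indeed, if $\min_b m(b,s)=-d<0$, then every type has utility at least $d$ at $s$. Adding $d$ to all payments at $s$ raises revenue, keeps bidding truthful, and keeps these expected utilities nonnegative. We use no other incentive property of $\M$. Let $W$ and $P$ be the bidder's expected value and payment in $\M$.

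For $s\in S$, let $Y_s$ be the set of nonnegative vectors of total mass at most $1$, supported on surrogates whose signal is in the class of $s$. The \emph{balancing program} has variables $y_{t,s},q_{t,s}\in Y_s$ and $p_{t,s}\ge0$ for $(t,s)\in Z$, and $\gamma_s\in\RR^{\Theta}$ for $s\in S$. Write
\[
 u_{t,s}=a(y_{t,s};t,s)-p_{t,s},\qquad \ell(z)=\E_{(t,s)\sim f}[y_{t,s}(z)] .
\]
The constraints are
\begin{align}
 &u_{t,s}\ge0,\qquad u_{t,s}\ge a(y_{b,s};t,s)-p_{b,s} &&\text{for all } t,b\in T,\ s\in S,\label{lp:ic}\\
 &\E_t[u_{t,s}]=\gamma_s\cdot s\ \ge\ \gamma_{s'}\cdot s &&\text{for all } s,s'\in S,\label{lp:cvx}\\
 &\gamma_s(\theta)\le\E_t[a(q_{t,s};t,\theta)] &&\text{for all } s\in S,\ \theta\in\Theta,\label{lp:free}\\
 &\E_f[a(y_{t,s};t,s)]\ge W/2,\qquad \E_f[p_{t,s}]\ge P/2,\qquad \ell\le f/2 .\label{lp:half}
\end{align}
Here $y_{t,s}$ is a lottery over surrogates, sold at price $p_{t,s}$. Constraint \eqref{lp:cvx} makes the rent the restriction of a convex function. Constraint \eqref{lp:free} will let us deliver that function at signals outside $S$ without rebates.

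\begin{lemma}[Balancing Lemma]\label{lem:balance}
The balancing program is feasible.
\end{lemma}

\begin{proof}
Let $\mathcal Q$ be the polyhedron defined by \eqref{lp:ic}--\eqref{lp:free}. It contains the zero point. Suppose that no point of $\mathcal Q$ satisfies \eqref{lp:half}. By Farkas' lemma there are $\alpha,\beta\ge0$ and $\pi\in\RR_+^Z$ such that every point of $\mathcal Q$ satisfies
\begin{equation}\label{eq:farkas}
 \E_f\big[\alpha\, a(y_{t,s};t,s)+\beta\, p_{t,s}-\pi\cdot y_{t,s}\big]\ <\ \tfrac12\,(\alpha W+\beta P-\pi\cdot f).
\end{equation}
The zero point rules out $\alpha=\beta=0$, so we normalize $\alpha+\beta=1$. We construct a point of $\mathcal Q$ that violates \eqref{eq:farkas}.

Think of $\pi(z)$ as the cost of surrogate $z$. Let $e_{t,s}\in Y_s$ maximize $a(y;t,s)-\pi\cdot y$, and let
\[
 r(s)=\E_t\big[a(e_{t,s};t,s)-\pi\cdot e_{t,s}\big]\ge0
\]
be the rent when surrogates are sold at cost. Let $U(s)\ge0$ be the rent in $\M$. Define
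\[
 (\mu_s,\nu_s)=\begin{cases}\big(\tfrac12,\ \tfrac{r(s)-U(s)}{2r(s)}\big)&\text{if }U(s)<r(s),\\[3pt] \big(0,\ \tfrac12\big)&\text{if }U(s)\ge r(s).\end{cases}
\]
At signal $s$ we run $\M$ with probability $\mu_s$ and sell at cost with probability $\nu_s$. That is,
\[
 y_{t,s}=\mu_s\mathbf 1_{(t,s)}+\nu_s\,e_{t,s},\qquad p_{t,s}=\mu_s\,m(t,s)+\nu_s\,\pi\cdot e_{t,s},\qquad q_{t,s}=e_{t,s}.
\]
Set $\gamma_s(\theta)=\frac12\E_t[a(e_{t,s};t,\theta)-\pi\cdot e_{t,s}]$ for $\theta$ in the class of $s$, and $\gamma_s(\theta)=0$ otherwise.

We check that this point lies in $\mathcal Q$. We have $y_{t,s}\in Y_s$ because $\mu_s+\nu_s\le1$, and clearly $p_{t,s}\geq 0$. Both $\M$ and selling at cost satisfy \eqref{lp:ic}, and the weights do not depend on the bid, so the mixture satisfies \eqref{lp:ic}. In both cases of the definition,
\[
 \E_t[u_{t,s}]=\mu_sU(s)+\nu_sr(s)=r(s)/2=\gamma_s\cdot s .
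\]
If $s'$ is in the class of $s$, then $e_{t,s'}\in Y_s$, and the optimality of $e_{t,s}$ gives $\gamma_{s'}\cdot s\le r(s)/2$. Otherwise $\gamma_{s'}\cdot s=0$. This proves \eqref{lp:cvx}. Constraint \eqref{lp:free} holds because $a\ge0$ and $\pi\ge0$.

It remains to evaluate the left side of \eqref{eq:farkas}. Since $\alpha+\beta=1$,
\[
 \alpha a+\beta p-\pi\cdot y=(a-\pi\cdot y)-\beta\,(a-p).
\]
Call the average of this quantity over $t$ the \emph{score} at $s$. Selling at cost has score $(1-\beta)r(s)\ge0$. Because $\mathbf 1_{(t,s)}\in Y_s$, the score $L(s)$ of $\M$ satisfies $L(s)\le r(s)-\beta U(s)$.
\begin{itemize}
\item If $U(s)<r(s)$, our point has score $\frac12L(s)+\nu_s(1-\beta)r(s)\ge\frac12L(s)$.
\item If $U(s)\ge r(s)$, it has score $\frac12(1-\beta)r(s)\ge\frac12(r(s)-\beta U(s))\ge\frac12L(s)$.
\end{itemize}
Since $\E_{s\sim\tau}[L(s)]=\alpha W+\beta P-\pi\cdot f$, averaging over $s$ contradicts \eqref{eq:farkas}.
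\end{proof}

\subsection{The Reduction}

Given a solution of the balancing program, define for every $s\in\Delta(\Theta)$
\[
 R(s)=\max\Big\{0,\ \max_{s'\in S}\gamma_{s'}\cdot s\Big\},\qquad V(s)=\E_t\Big[\max_{o\in O}v(o,t;s)\Big].
\]
The function $R$ is convex, and by \eqref{lp:ic} and \eqref{lp:cvx} it equals $\E_t[u_{t,s}]$ on $S$. Each $a(q_{t,s'};t,s)$ is the value of a lottery over bundles, so \eqref{lp:free} gives $R\le V$. We now restore the bidder index and read $0/0$ as $0$.

\begin{algorithm}[h]
\SetAlgorithmName{Meta Mechanism}{mechanism}{List of Mechanisms}
\caption{The \emph{Balanced} Meta Mechanism}
\KwIn{A public-data mechanism $\M$, a solution of each bidder's balancing program, bids $\bids$, signals $\s$.}
If two or more bidders have $s_i\notin S_i$, allocate and charge nothing, and stop.

If exactly one bidder has $s_i\notin S_i$, give him a bundle maximizing $v_i(\cdot,b_i;s_i)$ with probability $R_i(s_i)/V_i(s_i)$. Allocate nothing else, charge nothing, and stop.

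Independently for each $i$, select surrogate $z_i$ with probability $y^i_{b_i,s_i}(z_i)$. With the remaining probability, declare $i$ \emph{idle} and draw $z_i$ from the class of $s_i$ with probability proportional to $f_i(z_i)-\ell_i(z_i)$.

Run $\M$ on $(z_1,\dots,z_n)$. Let $o_i$ be the bundle of $z_i$, or $\emptyset$ if $i$ is idle. Give $o_i$ to bidder $i$.

Charge bidder $i$ the amount $v_i(o_i,b_i;s_i)\cdot p^i_{b_i,s_i}\big/a_i(y^i_{b_i,s_i};b_i,s_i)$.
\end{algorithm}

\begin{theorem}\label{thm:main}
Suppose that values are private, and let $\M$ be any public-data mechanism. Its Balanced Meta Mechanism is IIC and ex-post IR, and its payments are nonnegative. Under $\btau$, every bidder's expected payment and expected value are at least half of those in $\M$. In particular,
\[
 \OPT\ \ge\ \tfrac12\,\PUB .
\]
Given the classes and the tables $a_i,m_i$, bidder $i$'s program has size polynomial in $|T_i|$, $|S_i|$ and $|\Theta_i|$.
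\end{theorem}

\begin{proof}
The programs are feasible by Lemma~\ref{lem:balance}, and their size is evident. The allocation is feasible by downward closure.

Consider a bidder $j$ who discloses $\tau_j$ and bids truthfully. He selects $z$ without being idle with probability $\ell_j(z)$. The probability that he is in a given class and idle is the sum of $f_j-\ell_j$ over that class. So his surrogate is in his own class and has distribution $f_j$, and Lemma~\ref{lem:class} applies.

Now fix $i$ and let the others be truthful. Suppose first that $s_i\in S_i$. By Lemma~\ref{lem:class}, a surrogate $z$ in the class of $s_i$ receives the same lottery over bundles as $z$ does in $\M$, independently of $\theta_i$. So bidding $b$ gives type $t$ the expected value $a_i(y^i_{b,s_i};t,s_i)$, and his expected payment is $p^i_{b,s_i}$. (If the denominator in the last step is zero, then $p^i_{b,s_i}=0$ by \eqref{lp:ic}.) By \eqref{lp:ic} bidding is truthful, and the rent is $R_i(s_i)$.

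Suppose next that $s_i\notin S_i$. The bidder gets his reported favorite bundle for free, with a probability that does not depend on his bid. So bidding is truthful and the rent is again $R_i(s_i)$. As $R_i$ is convex, the mechanism is IIC by Lemma~\ref{lem:iic}.

Payments occur only when all signals lie in the supports. There a truthful bidder values $o_i$ at $v_i(o_i,t_i;s_i)$, by Definition~\ref{def:private}, and by \eqref{lp:ic} he pays a fraction in $[0,1]$ of this amount. This gives ex-post IR and nonnegative payments. The guarantees on payments and values are \eqref{lp:half}.
\end{proof}

\section{The Optimal Mechanism}\label{sec:optimal}

In this section values may be interdependent. For a public-data mechanism $\M$ with expected welfare $W(\M)$ under $\btau$ and rents $U_i^{\M}$, define
\[
 \Lag(\M,\blambda)=W(\M)-\sum_i\E_{\lambda_i}\big[U_i^{\M}\big],\qquad \blambda\in\Lambda:=\prod_i\Lambda(\tau_i).
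\]
The revenue of $\M$ is $\Lag(\M,\btau)$. With reticent bidders, it is as if an adversary chose the garbling under which rents are paid.

\begin{theorem}\label{thm:dual}
With $\M$ ranging over public-data mechanisms,
\[
 \OPT=\max_{\M}\min_{\blambda\in\Lambda}\Lag(\M,\blambda)=\min_{\blambda\in\Lambda}\max_{\M}\Lag(\M,\blambda).
\]
On $\prod_iS_i$, the optimum is attained by any maximin $\M$ together with a rebate to each bidder that depends only on his own signal.
\end{theorem}

\begin{proof}
A truthful mechanism restricts to a public-data mechanism $\M$, and its rents are convex. By \eqref{eq:jensen}, its revenue $\Lag(\M,\btau)$ is at most $\Lag(\M,\blambda)$ for every $\blambda\in\Lambda$.

Conversely, take any public-data mechanism $\M$, and let $R_i$ be the convex function that Lemma~\ref{lem:price} gives for $U_i^{\M}$. Define the \emph{completion} of $\M$ as follows. If all signals lie in the supports, run $\M$ and pay each bidder the rebate $R_i(s_i)-U_i^{\M}(s_i)\ge0$. Otherwise allocate nothing, and pay $R_i(s_i)$ to each bidder with $s_i\notin S_i$. Rebates are nonnegative and independent of bids, so truthful bidding and ex-post IR are preserved. Bidder $i$'s rent is $R_i$ at every signal, so the completion is IIC by Lemma~\ref{lem:iic}. Its revenue is
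\[
 W(\M)-\sum_i\E_{\tau_i}[R_i]=\min_{\blambda\in\Lambda}\Lag(\M,\blambda).
\]

Finally, public-data mechanisms form a nonempty polyhedron in their allocation probabilities and expected payments. The function $\Lag$ is affine in each argument, and is bounded above because rents are nonnegative. Maximizing its minimum over the vertices of $\Lambda$ is thus a feasible and bounded linear program. Duality gives attainment and the second equality.
\end{proof}

\subsection{The Garbled Myerson Auction for Revenue Maximization}

Suppose there is one item. Given $\s$, the values $w_i=v_i(t_i;\s)$ are independent. Let $\eta_i^{\s}$ be the inverse hazard rate of $w_i$ given $\s$. For $\blambda\in\Lambda$ define the \emph{garbled virtual value}
\[
 \psi_i^{\blambda}(w_i,\s)=w_i-\frac{\lambda_i(s_i)}{\tau_i(s_i)}\,\eta_i^{\s}(w_i).
\]
Let $\bar\psi_i^{\blambda}(\cdot,\s)$ be its ironed version for each fixed $\s$, and let
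\[
 D(\blambda)=\E\big[\max\{0,\bar\psi_1^{\blambda},\dots,\bar\psi_n^{\blambda}\}\big],
\]
where signals are drawn under $\btau$.

\begin{theorem}\label{thm:auction}
For one item, the optimal revenue of truthful mechanisms with ex-post truthful bidding is $\min_{\blambda\in\Lambda}D(\blambda)$. If values are private, this equals $\OPT$. For any minimizer $\blambda^*$, some optimal mechanism has the following form on $\prod_iS_i$.
\begin{enumerate}
\item It chooses an allocation $x$ maximizing $\sum_ix_i\bar\psi_i^{\blambda^*}$, breaking ties by a suitable lottery.
\item It charges threshold payments.
\item It pays bidder $i$ a rebate that depends only on $s_i$ and is zero whenever $\lambda_i^*(s_i)>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\M$ be a public-data mechanism with ex-post truthful bidding, allocation $x$ and payments $p$. Put $\rho_i=\lambda_i(s_i)/\tau_i(s_i)\ge0$. Applying Lemma~\ref{lem:myerson} to each bidder conditional on $(t_{-i},\s)$,
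\begin{equation}\label{eq:chain}
 \Lag(\M,\blambda)=\E\sum_i\big[x_iw_i-\rho_i(x_iw_i-p_i)\big]\le\E\sum_ix_i\psi_i^{\blambda}\le\E\sum_ix_i\bar\psi_i^{\blambda}\le D(\blambda).
\end{equation}
If values are private, then $w_i$ and $\psi_i^{\blambda}$ depend only on $(t_i,s_i)$. We can then apply the lemma conditional on $s_i$ alone, so \eqref{eq:chain} holds for every public-data mechanism. With the first paragraph of the proof of Theorem~\ref{thm:dual}, this gives both upper bounds.

Let $\mathcal C$ be the polytope of mechanisms whose allocation, at each $\s$, is a function of the reported values, is nondecreasing in each bidder's own value, and is priced by threshold payments. For each $\blambda$, allocating to the highest positive $\bar\psi_i^{\blambda}$, with ties broken by index, gives a member of $\mathcal C$ that makes \eqref{eq:chain} an equality. By the minimax theorem, some $\M^*\in\mathcal C$ has $\min_{\blambda}\Lag(\M^*,\blambda)=D(\blambda^*)$. The completion of $\M^*$ has ex-post truthful bidding and earns this revenue.

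By \eqref{eq:chain} we must have $\Lag(\M^*,\blambda^*)=D(\blambda^*)$. So the last inequality in \eqref{eq:chain} is tight, which gives the form of the allocation. Moreover $\blambda^*$ minimizes $\Lag(\M^*,\cdot)$, so $\lambda_i^*$ maximizes $\E_{\lambda_i}[U_i^{\M^*}]$. Hence
\[
 \E_{\tau_i}[R_i]=\E_{\lambda_i^*}[U_i^{\M^*}]\le\E_{\lambda_i^*}[R_i]\le\E_{\tau_i}[R_i].
\]
The rebate $R_i-U_i^{\M^*}$ therefore vanishes on the support of $\lambda_i^*$.
\end{proof}

Signals that the worst-case garbling sends more often than $\tau_i$ are handicapped relative to Myerson's auction, and those it sends less often are favored. The auctioneer pays cash for a signal in the support only when the bidder already competes there at his full value. No ironing across states is needed: once the weights are fixed, each signal profile is a classic one-dimensional problem.

In Example~\ref{ex:intro}, let $\lambda$ be the uninformative experiment. The weight is $0$ when the state is revealed and $2$ under silence, where the virtual values become $-1/3$ and $3$. So $D(\lambda)=\frac12\cdot\frac32+\frac12\cdot\frac34=\frac98$, and the prices given there are optimal.

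\subsection{Optimality of the Factor One Half}

\begin{proposition}\label{prop:tight}
For every $\varepsilon>0$ there is an instance with one bidder and one item, with value nondecreasing in a one-dimensional type, in which $\OPT\le(\frac12+\varepsilon)\PUB$.
\end{proposition}

\begin{proof}
Fix $k\ge2$ and $0<\delta<1/2$, and put $\omega=\delta/(1-\delta)$ and $\zeta=(2\delta)^{k-1}$. The state is uniform on $[k]$, and the type $t\in[k]$ has $\Pr[t\ge j]=\delta^{j-1}$. Let
\[
 v(t;\theta)=k\,d_\theta\,\mathbf 1[t\ge\theta],\qquad d_1=1,\qquad d_\theta=2^{\theta-2}\ \ (\theta\ge2).
\]
The experiment $\tau$ is silent with probability $\omega$ and reveals the state otherwise. Under silence the value is $2^{t-1}$. The mean value is
\[
 \bar v=\sum_\theta d_\theta\delta^{\theta-1}=1+\frac{\delta(1-\zeta)}{1-2\delta},\qquad\text{so}\qquad(1-\omega)\bar v=1-\omega\zeta .
\]
With public data, the price $kd_\theta$ extracts the whole value in state $\theta$, and the price $1$ always sells under silence. Thus $\PUB\ge(1-\omega)\bar v+\omega=1+\omega(1-\zeta)$.

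Let $\lambda$ be the uninformative experiment. At revealed states the weight is $0$, so they contribute $(1-\omega)\bar v$ to $D(\lambda)$. Under silence the weight is $1/\omega$, and $\eta(2^{j-1})=\omega2^{j-1}$ for $j<k$. The virtual value is therefore $0$ for $t<k$ and $2^{k-1}$ for $t=k$, and silence contributes $\omega\zeta$. By Theorem~\ref{thm:auction}, $\OPT\le D(\lambda)=1$. Taking $\delta$ close to $1/2$ and then $k$ large brings $1+\omega(1-\zeta)$ arbitrarily close to $2$.
\end{proof}

\section{Dispensing with the Prior on Experiments}\label{sec:free}

We now give two mechanisms for private values that do not use $\btau$. In both, the auctioneer computes the \emph{refined beliefs} $\hat s_i=\Pr(\theta_i\mid\s)$ from \eqref{eq:joint}, and then applies a rule of the following kind to $(\bids,\hat\s)$.

\begin{definition}[Pointwise Convex Rule]
Evaluate each bidder's value at his own belief $s_i$. A rule is \emph{pointwise convex} if, for every $(b_{-i},s_{-i})$, bidding truthfully is optimal and IR at every $s_i$, and the truthful utility averaged over $t_i$ is convex in $s_i$. It is \emph{typewise convex} if this utility is convex in $s_i$ for each $t_i$.
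\end{definition}

\begin{lemma}\label{lem:pointwise}
Run a pointwise convex rule on the refined beliefs. For any experiments under which values are private, full disclosure with truthful bidding is a best response to truthful opponents at every $t_{-i}$. If the rule is typewise convex, this holds at every $(t_i,t_{-i})$, which is the ex-post IIC of \cite{WBX}. If states are independent, it is a dominant strategy.
\end{lemma}

\begin{proof}
Let $i$ garble $\sigma_i$ into $s_i$ while the others disclose fully. By Definition~\ref{def:private} and the tower property, $\hat s_j=\sigma_j$ for $j\ne i$, and $\hat s_i=\E[\sigma_i\mid s_i,\sigma_{-i}]$. Whatever he bids, his utility is at most his truthful utility at $(\hat s_i,\sigma_{-i})$. By Jensen's inequality, its expectation is at most that at $(\sigma_i,\sigma_{-i})$. With independent states we always have $\hat\s=\s$, and $(b_{-i},s_{-i})$ is independent of $i$'s type and data. The same argument then applies against any strategies.
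\end{proof}

\subsection{The Balanced Lookahead Auction for One Item}

Let $w_i=v_i(b_i;s_i)$ and $C_i=\max_{j\ne i}w_j$, with $C_i=0$ if $n=1$. Let $\tilde w_i=v_i(t;s_i)$ for a fresh $t\sim h_i$. Choose $p_i\ge C_i$ to maximize $(p_i-C_i)\Pr[\tilde w_i\ge p_i]$, and put
\[
 r_i=\E[(\tilde w_i-C_i)^+],\qquad r_i'=\E[(\tilde w_i-p_i)^+]\le r_i .
\]
The \emph{leader} is the bidder with the highest $w_i$, with ties broken by index. Only he receives an offer. It is $p_i$ with probability $1/3$ and $C_i$ with probability $2/3-r_i'/(3r_i)$, where $0/0=0$. He buys if $w_i$ is at least the offered price.

\begin{theorem}\label{thm:lookahead}
For one item and arbitrary private value functions, this rule is pointwise convex. At every belief profile $\s$ it earns at least $1/3$ of the revenue of Myerson's auction for the value distributions at $\s$.
\end{theorem}

\begin{proof}
The prices and their probabilities do not depend on $b_i$, and both prices are at least $C_i$. A truthful bidder therefore buys whenever buying is strictly profitable and never at a loss. His average utility is $r_i'/3+(2r_i/3-r_i'/3)=2r_i/3$, which is convex in $s_i$.

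Let $\Pi_i=\E_{t_{-i}}\big[(p_i-C_i)\Pr[\tilde w_i\ge p_i]\big]$, and let $w_{(2)}$ be the second highest value ($0$ if $n=1$). The leader buys with probability at least $1/3$ and then pays at least $w_{(2)}$. The payments in excess of $w_{(2)}$ have expectation $\frac13\sum_i\Pi_i$. So revenue is at least $\frac13\big(\sum_i\Pi_i+\E[w_{(2)}]\big)$.

Myerson's auction charges a winner $i$ a threshold $m_i\le w_i$ that depends only on $w_{-i}$. This payment is at most $(m_i-C_i)^+\mathbf 1[w_i\ge m_i]+\min\{w_i,C_i\}$. The first term has expectation at most $\Pi_i$. The second is at most $w_{(2)}$, and there is at most one winner. So Myerson's revenue is at most $\sum_i\Pi_i+\E[w_{(2)}]$.
\end{proof}

\subsection{The Discounted Myerson Auction for Ad Slots}

Let $v_i(o_i,t_i;\theta_i)=t_i\,c_i(o_i;\theta_i)$, where $t_i\ge0$ is a value per conversion and $c_i\ge0$ is the conversion rate of the placement $o_i$. Let $\phi_i$ be the ironed version of $t_i-\eta_i(t_i)$, where $\eta_i$ is the inverse hazard rate of $h_i$.

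The rule gives $\emptyset$ to bidders with $\phi_i(b_i)\le0$. For the others it draws independent discounts $\xi_i$, uniform on $[0,1]$, and chooses a feasible allocation maximizing $\sum_i\xi_i\,\phi_i(b_i)\,c_i(o_i;s_i)$. It charges threshold payments for the expected conversions $Q_i=\E_\xi[c_i(o_i;s_i)]$.

\begin{theorem}\label{thm:discount}
For values of this form, the rule is typewise convex. At every belief profile $\s$ it earns at least $1/2$ of the optimal revenue for publicly known $\s$, and at least $3/4$ if there is one slot.
\end{theorem}

\begin{proof}
Fix $b_{-i}$, $s_{-i}$ and $\xi_{-i}$. For $y\ge0$ let
\[
 G(y,s_i)=\max_o\Big[y\,c_i(o_i;s_i)+\sum_{j\ne i}\xi_j\,\phi_j(b_j)\,c_j(o_j;s_j)\Big],
\]
where $o$ ranges over feasible allocations that give $\emptyset$ to each $j\neq i$ with $\phi_j(b_j)\le 0$. This function is convex in each argument separately, and $G(0,s_i)$ does not depend on $s_i$. For all but finitely many $y$, every maximizer has $c_i(o_i;s_i)=\partial_yG(y,s_i)$. So if $\phi=\phi_i(b_i)>0$, bidder $i$'s expected conversions over $\xi_i$ are
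\[
 \int_0^1\partial_yG(\xi\phi,s_i)\,d\xi=\frac{G(\phi,s_i)-G(0,s_i)}{\phi}.
\]
This is nonnegative, nondecreasing in $\phi$, and convex in $s_i$. Averaging over $\xi_{-i}$ shows that $Q_i$ is a nondecreasing function of $\phi_i(b_i)$ and is convex in $s_i$. By Lemma~\ref{lem:myerson}(i), truthful bidding is optimal and IR. The utility of each type is a fixed nonnegative combination of the $Q_i$ at lower types, so it is convex in $s_i$.

By Lemma~\ref{lem:myerson}, the revenue is $\E\sum_i\phi_iQ_i$, and the optimal revenue at $\s$ is $\E\max_o\sum_i\phi_i^+c_i(o_i;s_i)$. Since $\xi_i\le1$ and $\E[\xi_i]=1/2$, at every type profile we have
\[
 \sum_i\phi_iQ_i\ \ge\ \E_\xi\max_o\sum_i\xi_i\,\phi_i^+c_i(o_i;s_i)\ \ge\ \frac12\max_o\sum_i\phi_i^+c_i(o_i;s_i).
\]
For one slot, let $A_i=\phi_i^+c_i$. Unless all $A_i$ vanish, rescale and relabel so that $A_1=1$ is the largest. Condition on $\xi_{-1}$ and put $Y=\max_{j\ne1}\xi_jA_j\le1$. Bidder $1$ wins with probability $1-Y$, and otherwise the winner has $A_j\ge Y$. The winner's expected $A_j$ is therefore at least $1-Y+Y^2\ge3/4$.
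\end{proof}

\section{Conclusion}

When bidders with private values choose their disclosure policies in advance, eliciting their data costs at most half of the revenue in every downward-closed environment, and this bound is tight. The optimal single-item auction keeps Myerson's form, with one extra weight per signal.

Three questions remain. Can the general reduction work without a prior on experiments, at a constant loss? What are the best constants in Section~\ref{sec:free}? And what can be guaranteed when a bidder may also base his bid on the data that he withholds?

\begin{thebibliography}{99}\small
\bibitem{BKS} M. Babaioff, R. Kleinberg and A. Slivkins. Truthful mechanisms with implicit payment computation. \emph{Journal of the ACM}, 62(2), 2015.
\bibitem{BK} I. Ball and D. Kattwinkel. Probabilistic verification in mechanism design. \emph{Theoretical Economics}, 20:1247--1284, 2025.
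\bibitem{BM} D. Baron and R. Myerson. Regulating a monopolist with unknown costs. \emph{Econometrica}, 50(4), 1982.
\bibitem{BH} X. Bei and Z. Huang. Bayesian incentive compatibility via fractional assignments. In \emph{SODA}, 2011.
\bibitem{BDL} E. Ben-Porath, E. Dekel and B. Lipman. Mechanism design for acquisition of/stochastic evidence. Working paper, 2025.
\bibitem{BBDPXZ} D. Bergemann, M. Bojko, P. D\"utting, R. Paes Leme, H. Xu and S. Zuo. Data-driven mechanism design: Jointly eliciting preferences and information. arXiv:2412.16132, 2024.
\bibitem{Blackwell} D. Blackwell. Equivalent comparisons of experiments. \emph{Annals of Mathematical Statistics}, 24(2), 1953.
\bibitem{DX} S. Dasgupta and Z. Xia. Screening knowledge with verifiable evidence. Working paper, 2025.
\bibitem{DW} C. Daskalakis and S. M. Weinberg. Symmetries and optimal multi-dimensional mechanism design. In \emph{EC}, 2012.
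\bibitem{DK} P. Dworczak and A. Kolotilin. The persuasion duality. \emph{Theoretical Economics}, 19(4), 2024.
\bibitem{DM} P. Dworczak and G. Martini. The simple economics of optimal persuasion. \emph{Journal of Political Economy}, 127(5), 2019.
\bibitem{Dye} R. Dye. Disclosure of nonproprietary information. \emph{Journal of Accounting Research}, 23(1), 1985.
\bibitem{Elkind} E. Elkind. Designing and learning optimal finite support auctions. In \emph{SODA}, 2007.
\bibitem{HKM} J. Hartline, R. Kleinberg and A. Malekian. Bayesian incentive compatibility via matchings. In \emph{SODA}, 2011.
\bibitem{Myerson} R. Myerson. Optimal auction design. \emph{Mathematics of Operations Research}, 6(1), 1981.
\bibitem{Ronen} A. Ronen. On approximating optimal auctions. In \emph{EC}, 2001.
\bibitem{STZ} W. Shen, P. Tang and Y. Zeng. Buyer signaling games in auctions. In \emph{AAMAS}, 2019.
\bibitem{SV} I. Sher and R. Vohra. Price discrimination through communication. \emph{Theoretical Economics}, 10(2), 2015.
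\bibitem{WBX} J. Wu, A. Badanidiyuru and H. Xu. Auctioning with strategically reticent bidders. arXiv:2109.04888, 2021.
\end{thebibliography}

\appendix
\section{Missing Proofs of the Basic Lemmas}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:price}]
The quantity $\max_{\lambda\in\Lambda(\tau)}\E_\lambda[U]$ is the value of the following linear program in the couplings $\kappa:S\times S\to\RR_+$:
\[
 \max\sum_{\sigma,s}\kappa(\sigma,s)U(s)\quad\text{s.t.}\quad\sum_s\kappa(\sigma,s)=\tau(\sigma)\ \ \forall\sigma,\qquad\sum_\sigma\kappa(\sigma,s)(s-\sigma)=0\ \ \forall s .
\]
It is feasible and bounded. By duality there are numbers $y(\sigma)$ and vectors $\gamma_s$ such that $\E_\tau[y]$ equals this value and $y(\sigma)\ge U(s)+\gamma_s\cdot(\sigma-s)$ for all $\sigma,s\in S$. For $\sigma\in\Delta(\Theta)$ put
\[
 R(\sigma)=\max\Big\{0,\ \max_{s\in S}\big[U(s)+\gamma_s\cdot(\sigma-s)\big]\Big\}.
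\]
Then $R$ is convex and nonnegative, and $U\le R\le y$ on $S$. Hence $\E_\tau[R]\le\max_\lambda\E_\lambda[U]$. The reverse inequality follows from $\E_\lambda[U]\le\E_\lambda[R]\le\E_\tau[R]$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:iic}]
If bidding is truthful at every signal, a deviation with garbling $\lambda_i$ earns at most $\E_{\lambda_i}[U_i]$. If $U_i$ is convex, this is at most $\E_{\tau_i'}[U_i]$ by \eqref{eq:jensen}.

Conversely, suppose the mechanism is IIC, and fix $s\in\Delta(\Theta_i)$. Since $g_i$ has full support, some experiment $\lambda_i$ has an atom at $s$. Taking $\tau_i'=\lambda_i$ and a bidding rule that deviates only at one pair $(t_i,s)$ shows that bidding is truthful at $s$. Now let $s=\alpha s'+(1-\alpha)s''$ with $\alpha\in[0,1]$. Obtain $\tau_i'$ from $\lambda_i$ by splitting the atom at $s$ between $s'$ and $s''$ in these proportions. Then $\lambda_i$ is a garbling of $\tau_i'$, and IIC gives $U_i(s)\le\alpha U_i(s')+(1-\alpha)U_i(s'')$.
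\end{proof}

\end{document}
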